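# Privacy Amplification via Reflection: A Short Proof of the Optimal Privacy-Accuracy-Communication Trade-off in Distributed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning needs estimates of a mean that are both private and cheap to communicate. Chen, Song, Özgür and Kairouz showed that, with a trusted server, about $n\min(\varepsilon,\varepsilon^2)$ bits from each of $n$ clients suffice for nearly optimal $\ell_2$ error under $(\varepsilon,\delta)$-differential privacy (DP), whatever the dimension $d$. We give a short, self-contained proof of their trade-off by means of a different protocol. Each bit tells the server whether to negate a shared Gaussian vector. In distribution, this negation is a reflection that moves the vector by only $O(1)$, so privacy reduces to that of the ordinary Gaussian mechanism. The estimator is unbiased, the messages have fixed length, and the error bound is smaller than the original by a factor of $\log(d/\delta)$.

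## 1 Introduction

In a round of federated learning, $n$ clients each hold a vector in $\mathbb R^d$ of norm at most $C$, and a server needs the average. In the central model of differential privacy [1], the server is trusted and adds noise before it publishes the result. How many bits must a client send for the compression error to be no larger than this noise?

The main theorem of Chen, Song, Özgür and Kairouz [2, Theorem 4.4] answers this question. It provides an unbiased $(\varepsilon,\delta)$-DP protocol that uses $b$ bits per client on average and has mean squared error

$$
O\left(\max\left(\frac{C^2d\log(d/\delta)}{nb},\ \frac{C^2d\log(d/\delta)\,(\log(1/\delta)+\varepsilon)}{n^2\varepsilon^2}\right)\right). \tag{1}
$$

The obstacle is sensitivity. An unbiased reconstruction from a few bits can have norm of order $C\sqrt d$, and noise calibrated to that norm is far too large. The insight of [2] is that the compressor's randomness, which the analyst does not see, makes up the difference. Their proof passes to Kashin's representation, rounds, samples coordinates in two stages, amplifies privacy in each coordinate, and composes over the coordinates.

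We keep that insight and replace these steps with one symmetry. Let $g$ be a standard Gaussian vector and $u$ a unit vector. Negate $g$ whenever $-\tau<\langle g,u\rangle<0$, where $\tau=O(1)$. This takes one bit to describe and creates a mean in the direction $u$. Negation moves $g$ by about $2\sqrt d$. However, the part of $g$ orthogonal to $u$ is symmetric, so we get the same distribution by negating only the component along $u$. That moves $g$ by at most $2\tau$.

**Our contributions.** We turn this observation into a protocol with exactly $b$ bits per client and error

$$
O\left(\frac{C^2d}{nb}+\frac{C^2d\,(\log(1/\delta)+\varepsilon)}{n^2\varepsilon^2}\right)
$$

for all positive integers $n,d,b$, all $\varepsilon>0$ and all $\delta\in(0,1)$. This is Theorem 4.1. Its complete proof, in Appendix A, assumes only elementary properties of the normal distribution. Corollary 4.5 covers average budgets below one bit, so (1) is recovered over its whole range. Table 1 compares the available proofs.

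We establish the guarantee of [2, Theorem 4.4] in the same model, and do not reanalyze the particular algorithm used there. The separate results of [2] on frequency estimation and shuffling are not treated here.

| | Message length | Extra factor in the error | Ingredients besides the Gaussian mechanism |
|---|---|---|---|
| Coordinate subsampling [2] | bounded on average | $\log(d/\delta)$ | Kashin's representation, rounding, coordinate pre-selection, amplification by subsampling, advanced composition |
| Channel simulation [3] | bounded on average | none | Poisson functional representation, a logarithmic moment bound for the selected index, variable-length coding |
| Theorem 4.1 | exactly $b$ | constant | symmetry of the Gaussian, one integral |

*Table 1: Proofs of the trade-off under central DP.*

**Notation.** We write $[m]=\{1,\dots,m\}$ and $x^n=(x_1,\dots,x_n)$. The Euclidean ball of radius $C$ in $\mathbb R^d$ is $\mathcal B_2(C)$, and $\overset{\mathrm d}{=}$ denotes equality in distribution. Logarithms are natural. As usual, the factor $\log(d/\delta)$ in (1) is read as being at least a positive constant.

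## 2 Problem Formulation

We work in the model of [2]. Client $i\in[n]$ holds $x_i\in\mathcal B_2(C)$ and sends one message of $b$ bits. From these messages the server computes and releases an estimate $\hat\mu$ of $\mu=\frac1n\sum_i x_i$.

Each client shares randomness with the server. As in [2, Section 4], this randomness is independent of the data, does not count as communication, and is hidden from the recipient of $\hat\mu$.

**Definition 2.1 (Differential privacy).** The estimator $\hat\mu$ is $(\varepsilon,\delta)$-DP if

$$
\Pr\{\hat\mu(x^n)\in\mathcal S\}\le e^{\varepsilon}\Pr\{\hat\mu(x'^n)\in\mathcal S\}+\delta
$$

whenever $x^n$ and $x'^n$ differ in one entry and $\mathcal S\subseteq\mathbb R^d$ is measurable. The probabilities are over all the randomness of the protocol.

Accuracy is measured by $\mathbb E\|\hat\mu-\mu\|_2^2$ in the worst case over $x^n$. We also require $\mathbb E\hat\mu=\mu$.

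## 3 Related Works

**Mean estimation under central DP.** Chen et al. [4] sharpen the analysis of coordinate subsampling with a Rényi accountant. Their bound still depends on the $\ell_\infty$ norm of the inputs. Hegazy et al. [5] combine subsampling with quantizers whose error is exactly Gaussian.

The shortest alternative route we know is that of Liu, Chen, Özgür and Li [3, Corollary 5.2], in which each client simulates a Gaussian channel. For $\varepsilon<1$, this gives exactly the error of the Gaussian mechanism with $O(1+n\varepsilon^2/\log(1/\delta))$ expected bits. It therefore already avoids the factor $\log(d/\delta)$, and it offers some local privacy as well. The deduction is brief, but it rests on a general channel simulation theorem [3, Theorem 4.3], built on the Poisson functional representation [6]. Our argument needs no simulation theorem.

**One-bit Gaussian measurements.** Estimating a direction by averaging Gaussian vectors with one-bit weights is standard in one-bit compressed sensing [7]. Related ideas in local DP are the hemisphere sampler of Duchi, Jordan and Wainwright [8] and the shared-randomness one-bit protocols of Bassily and Smith [9]. Skewing a symmetric law by a selective change of sign is the classical construction of skew-normal distributions [10].

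**Couplings and sensitivity.** It is known that noise may be calibrated to the distance between two random outputs under a coupling. This principle underlies the Wasserstein mechanism of Song, Wang and Chaudhuri [11] and the coupled global sensitivity of Blocki, Grigorescu and Mukherjee [12]. What we add is the restriction of the sign changes to a slab, and the reflection that then bounds this distance independently of $d$. We are not aware of an earlier use of this step for the present problem.

## 4 Distributed Mean Estimation

We first describe a single bit. For $x\in\mathcal B_2(C)$, let $u_x=x/\|x\|_2$, with $u_0$ any fixed unit vector. Define $\tau_x\ge0$ by

$$
1-e^{-\tau_x^2/2}=\frac{\|x\|_2}{2C},\qquad\text{so that}\qquad \tau_x\le\sqrt{2\log 2}. \tag{2}
$$

For $g\in\mathbb R^d$, put

$$
s_x(g)=\begin{cases}-1,&\text{if }-\tau_x<\langle g,u_x\rangle<0,\\ +1,&\text{otherwise.}\end{cases}
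$$

The orientation of the slab records the direction of $x$, and its width records the norm. Each client sends $b$ independent bits of this kind.

> **Algorithm 1: Signed Gaussian Mechanism**
>
> **Input:** data $x_1,\dots,x_n\in\mathcal B_2(C)$, budget $b$, noise variance $\sigma^2$.
>
> **Shared randomness:** independent $g_{ij}\sim N(0,I_d)$ for $i\in[n]$ and $j\in[b]$.
>
> 1. Client $i$ sends the signs $s_{x_i}(g_{i1}),\dots,s_{x_i}(g_{ib})$.
> 2. The server draws an independent $Z\sim N(0,\sigma^2I_d)$.
>
> **Return:** $\displaystyle \hat\mu=\frac{\sqrt{2\pi}\,C}{nb}\sum_{i=1}^n\sum_{j=1}^b s_{x_i}(g_{ij})\,g_{ij}+Z.$

**Theorem 4.1 ($\ell_2$ mean estimation).** *Let $n,d,b$ be positive integers, let $\varepsilon>0$ and $\delta\in(0,1)$, and set*

$$
\sigma^2=\frac{288\,C^2(\log(1/\delta)+\varepsilon)}{n^2\varepsilon^2}.
$$

*Then Algorithm 1 uses exactly $b$ bits per client and is $(\varepsilon,\delta)$-DP. For all $x_1,\dots,x_n\in\mathcal B_2(C)$, it is unbiased and satisfies*

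$$
\mathbb E\|\hat\mu-\mu\|_2^2\le\frac{2\pi C^2d}{nb}+\frac{288\,C^2d\,(\log(1/\delta)+\varepsilon)}{n^2\varepsilon^2}. \tag{3}
$$

This implies (1) for every real $b\ge1$, since we may use $\lfloor b\rfloor\ge b/2$ bits. Comparing the two terms of (3) gives a communication cost that does not depend on $d$.

**Corollary 4.2.** *With $b=\left\lceil \dfrac{n\varepsilon^2}{\log(1/\delta)+\varepsilon}\right\rceil$, the error is at most*

$$
\frac{295\,C^2d\,(\log(1/\delta)+\varepsilon)}{n^2\varepsilon^2}.
$$

This is the order of the error of the uncompressed Gaussian mechanism. For the known lower bounds against which the trade-off is measured, see [2, Section 4.2].

**Remark 4.3 (Pure DP).** The proof works with any centered additive noise that hides shifts of length $\Delta=12C/n$. For example, take $Z$ with density proportional to $e^{-\varepsilon\|z\|_2/\Delta}$, as in [13]. The triangle inequality then replaces Lemma A.2 and gives $(\varepsilon,0)$-DP. Since $\|Z\|_2$ has a Gamma law with shape $d$ and scale $\Delta/\varepsilon$, the second term of (3) becomes $d(d+1)\Delta^2/\varepsilon^2$.

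**Remark 4.4 (Computation).** Encoding or decoding one message takes $bd$ shared Gaussian samples and $O(bd)$ arithmetic operations. Coordinate subsampling uses less shared randomness and is cheaper to decode. Neither resource is constrained in the trade-off.

### 4.1 Average budgets below one bit

Because [2] counts bits on average, its theorem also has content for $1/n\le b<1$. (For smaller $b$, its algorithm keeps $d'\le nb<1$ coordinates and is undefined.) In this range we run Algorithm 1 on a random subset of the clients.

**Corollary 4.5.** *Let $1/n\le b<1$, $\varepsilon>0$ and $\delta\in(0,1)$. There is an unbiased $(\varepsilon,\delta)$-DP protocol in which each client sends at most $b$ bits in expectation and the error is*

$$
O\left(C^2d\,\max\left(\frac{1+\log(1/\delta)}{nb},\ \frac{\log(1/\delta)}{n^2\varepsilon^2}\right)\right).
$$

This bound is again within (1). It is proved in Appendix B.

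## Appendix A. Proof of Theorem 4.1

Each client sends $b$ signs, so the communication claim is immediate. Both accuracy and privacy come from the following lemma.

**Lemma A.1 (Reflection).** *For each $x\in\mathcal B_2(C)$ there is a measurable map $h_x:\mathbb R^d\to\mathbb R^d$, with $\|h_x\|_2\le2\sqrt{2\log2}$ everywhere, such that for $g\sim N(0,I_d)$,*

$$
s_x(g)\,g\ \overset{\mathrm d}{=}\ g+h_x(g).
$$

*Moreover, $\mathbb E[s_x(g)\,g]=x/(\sqrt{2\pi}\,C)$.*

*Proof.* Write $g=tu_x+w$ with $t=\langle g,u_x\rangle$. Then $t\sim N(0,1)$, the vector $w$ is independent of $t$, and $-w\overset{\mathrm d}{=}w$. The sign $s=s_x(g)$ is a function of $t$ alone. Conditioning on $t$ therefore gives

$$
sg=st\,u_x+sw\ \overset{\mathrm d}{=}\ st\,u_x+w=g+h_x(g),
\qquad h_x(g):=2|t|\,\mathbf 1_{\{-\tau_x<t<0\}}\,u_x .
$$

By (2), $\|h_x\|_2\le2\tau_x\le2\sqrt{2\log 2}$. Since $\mathbb Eg=0$,

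$$
\mathbb E[sg]=\mathbb E[h_x(g)]
=\frac{2u_x}{\sqrt{2\pi}}\int_0^{\tau_x}te^{-t^2/2}\,dt
=\frac{2\,(1-e^{-\tau_x^2/2})}{\sqrt{2\pi}}\,u_x
=\frac{x}{\sqrt{2\pi}\,C}. \qquad\square
$$

We also use the standard calibration of Gaussian noise (see, e.g., [14]), whose proof we include.

**Lemma A.2 (Gaussian mechanism).** *Let $\Delta>0$ and $Z\sim N(0,\sigma^2I_d)$ with $\sigma^2=2\Delta^2(\log(1/\delta)+\varepsilon)/\varepsilon^2$. If $\|a-a'\|_2\le\Delta$, then for every measurable $\mathcal S$,*

$$
\Pr\{a+Z\in\mathcal S\}\le e^\varepsilon\Pr\{a'+Z\in\mathcal S\}+\delta .
$$

*Proof.* Assume $a\ne a'$ and put $\rho=\|a-a'\|_2/\sigma$. Then $\varepsilon^2/(2\rho^2)\ge\log(1/\delta)+\varepsilon$, and in particular $\rho^2\le\varepsilon/2$. Let $p$ and $p'$ be the densities of $a+Z$ and $a'+Z$. At the point $a+Z$,

$$
\log\frac{p}{p'}=\frac{\rho^2}{2}+\frac{\langle Z,a-a'\rangle}{\sigma^2}\sim N(\rho^2/2,\rho^2).
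$$

By the Gaussian tail bound, this exceeds $\varepsilon$ with probability at most

$$
\exp\left(-\frac{(\varepsilon-\rho^2/2)^2}{2\rho^2}\right)\le\exp\left(-\frac{\varepsilon^2}{2\rho^2}+\frac\varepsilon2\right)\le\delta .
$$

So $p\le e^\varepsilon p'$ outside a set of $p$-measure at most $\delta$, and integrating over $\mathcal S$ gives the claim. $\square$

**Accuracy.** The $nb$ vectors $\sqrt{2\pi}\,C\,s_{x_i}(g_{ij})\,g_{ij}$ are independent. By Lemma A.1 they have means $x_i$, and each has expected squared norm $2\pi C^2d$. The estimator $\hat\mu$ is their average plus $Z$. Hence it is unbiased, and

$$
\mathbb E\|\hat\mu-\mu\|_2^2\le\frac{2\pi C^2d}{nb}+d\sigma^2,
$$

which is (3).

**Privacy.** Let $G=(g_{ij})$. Apply Lemma A.1 to each of the independent summands of $\hat\mu$. For every dataset $x^n$, this gives

$$
\hat\mu(x^n)\ \overset{\mathrm d}{=}\ F_G(x^n)+Z,
\qquad
F_G(x^n):=\frac{\sqrt{2\pi}\,C}{nb}\sum_{i,j}\bigl(g_{ij}+h_{x_i}(g_{ij})\bigr). \tag{4}
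$$

Suppose $x^n$ and $x'^n$ differ only in entry $i$. For every value of $G$,

$$
\|F_G(x^n)-F_G(x'^n)\|_2
\le\frac{\sqrt{2\pi}\,C}{nb}\sum_{j=1}^b\|h_{x_i}(g_{ij})-h_{x_i'}(g_{ij})\|_2
\le\frac{8\sqrt{\pi\log2}\;C}{n}<\frac{12\,C}{n}.
$$

Since $Z$ is independent of $G$, Lemma A.2 with $\Delta=12C/n$ yields

$$
\Pr\{F_G(x^n)+Z\in\mathcal S\mid G\}\le e^\varepsilon\Pr\{F_G(x'^n)+Z\in\mathcal S\mid G\}+\delta .
$$

Averaging over $G$ and using (4) on both sides shows that $\hat\mu$ is $(\varepsilon,\delta)$-DP. $\square$

## Appendix B. Proof of Corollary 4.5

This is the usual argument for sampling clients, written out for completeness. Suppose first that $\delta\le1/2$, and put

$$
m=\lfloor nb\rfloor,\qquad q=m/n,\qquad \varepsilon'=\min\bigl(1,\varepsilon/(2q)\bigr).
$$

Then $1\le m<n$ and $m\ge nb/2$. Use the shared randomness to select a uniform set of $m$ clients. Run Algorithm 1 on them with one bit each and privacy parameters $(\varepsilon',\delta)$. Each client sends $q\le b$ bits in expectation.

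**Accuracy.** The mean of the selected vectors is unbiased for $\mu$ and has mean squared error at most $C^2/m$. Applying Theorem 4.1 conditionally on the selection, we find that the output is unbiased with error at most

$$
\frac{C^2+2\pi C^2d}{m}+288\,C^2d\,(\log(1/\delta)+1)\max\left(\frac1{m^2},\frac4{n^2\varepsilon^2}\right).
$$

This has the stated order, because $m^2\ge m\ge nb/2$ and $\log(1/\delta)\ge\log2$.

**Privacy.** Fix a measurable $\mathcal S$ and datasets $x^n,x'^n$ that differ in entry $i$. Let $p_1$ and $p_1'$ be the probabilities of $\mathcal S$ under the two datasets, given that $i$ is selected. Let $p_0$ be their common probability of $\mathcal S$ given that $i$ is not selected.

Theorem 4.1 gives $p_1\le e^{\varepsilon'}p_1'+\delta$. It also gives $p_1\le e^{\varepsilon'}p_0+\delta$. Indeed, exchanging $i$ for a uniform unselected client changes one record, and turns a uniform $m$-set containing $i$ into a uniform $m$-set avoiding $i$.

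Put $P'=qp_1'+(1-q)p_0$. Since $\min(p_1',p_0)$ is at most both $p_1'$ and $P'$,

$$
p_1\le e^{\varepsilon'}\min(p_1',p_0)+\delta\le p_1'+(e^{\varepsilon'}-1)P'+\delta .
$$

Using $q(e^{\varepsilon'}-1)\le2q\varepsilon'\le\varepsilon$, we conclude that

$$
qp_1+(1-q)p_0\le(1+\varepsilon)P'+\delta\le e^\varepsilon P'+\delta .
$$

Finally, if $\delta>1/2$, take $m=\min(\lfloor nb\rfloor,\lfloor n/2\rfloor)$ and add no noise. Here $n\ge2$, so $m\ge nb/4$ and the error is $O(C^2d/(nb))$. Any given client is selected with probability at most $1/2<\delta$, so the protocol is $(0,\delta)$-DP. $\square$
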